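# The Number of Variables Needed to Linearize a Convex Quadratic Objective over a Symmetric Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many variables must be added, in the worst case, to rewrite a convex quadratic problem over a symmetric cone $K$ as a linear problem over another symmetric cone. The new problem must represent the epigraph of the objective on the feasible set exactly, and we count the dimension of its cone. Let $n=\dim K$, let $q\le n$ bound the rank of the objective, and let $\nu$ be the largest dimension of a second-order factor of $K$, or $0$ if there is none. The usual reformulation adds $q+2$ variables. We prove the following: (a) This number is optimal for the nonnegative orthant, and for every $K$ when $1\le q\le (n-\nu)/51$. (b) For a single second-order cone, the optimal number is only $\sqrt{8q}+O(q^{1/4})$. (c) For every $K$, it is within absolute constant factors of $\min\{q,\ n-\nu+\sqrt q\}$. We also show that an intersection of $s$ ellipsoids in $\Re^m$ needs dimension $(\frac12+o(1))sm$ in the worst case, when $s$ is even and $s=o(m)$.

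2020 Mathematics Subject Classification: 90C20, 90C22, 90C25, 17C20, 52A20.

*Keywords:* Symmetric cone, Euclidean Jordan algebra, convex quadratic optimization, homogeneous model, cone lift, lower bound.

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$ of dimension $n$ and rank $r$. We consider the problem

$$\text{(QO)}\qquad \text{Minimize }\ \tfrac12 z^TQz+c^Tz\quad\text{subject to }\ b-Az\in K,$$

where $A:\Re^m\to V$ is injective and $Q$ is positive semidefinite of rank $q$. Lin and Yoshise [12] apply their homogeneous model to the optimality conditions of the QO, which enlarges $K$ only to $K\times\Re_+$. The customary alternative is

$$\text{(QO1)}\qquad \text{Minimize }\ \alpha\quad\text{subject to }\ \tfrac12 z^TQz+c^Tz\le\alpha,\ \ b-Az\in K.$$

This is a linear problem over $K\times\mathcal L^{q+2}$, where $\mathcal L^p=\{(x_0,\bar x)\in\Re\times\Re^{p-1}:\|\bar x\|\le x_0\}$ is the second-order cone. Its dual has one variable for each dimension of the cone. In [12, Sec. 5], avoiding these roughly $q$ extra variables is presented as an advantage of the homogeneous model.

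That comparison concerns one particular reformulation. We determine how much of the advantage survives against the best one, in the following standard sense (cf. [9]).

**Definition 1.1.** *A lift of a convex set $C$ is a representation $C=\pi(K'\cap L)$, where $K'$ is the symmetric cone of a Euclidean Jordan algebra $V'$, $L\subseteq V'$ is an affine subspace and $\pi$ is an affine map. The dimension and rank of the lift are those of $V'$. The least dimension of a lift of $C$ is denoted by $\operatorname{size}(C)$.*

Free variables cost nothing in this definition if $C$ contains no line. Indeed, let $C=\{p:\Lambda(p,s)\in K'\text{ for some }s\}$ be nonempty with $\Lambda$ affine. The kernel of the linear part of $\Lambda$ has zero $p$-component, so $p$ is an affine function of $\Lambda(p,s)$.

For a positive semidefinite quadratic form $Q$ on $V$, define

$$E(K,Q):=\{(x,\alpha)\in K\times\Re:\ Q(x)\le\alpha\},\qquad \Delta(K,q):=\max_{\operatorname{rank}Q\le q}\operatorname{size}(E(K,Q))-n .$$

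The substitution $x=b-Az$ identifies the feasible set of any QO1 with an affine section of such a set. The choice $A=-I$, $b=0$, $c=0$ gives the whole set. Thus $\Delta(K,q)$ is the worst-case number of variables to be added, and $\Delta(K,q)\le q+2$.

Let $\nu$ be the largest dimension of an irreducible factor $\mathcal L^p$ ($p\ge3$) of $K$, with $\nu=0$ if there is none. For $1\le q\le n$, we obtain the following.

(a) $\Delta(K,q)=q+2$ if $K=\Re^n_+$, or if $K$ is arbitrary and $q\le(n-\nu)/51$.

(b) $\Delta(\mathcal L^n,q)=\sqrt{8q}+O(q^{1/4})$, uniformly in $n\ge3$.

(c) For every $K$, $\Delta(K,q)$ is within absolute constant factors of $\min\{q,\ n-\nu+\sqrt q\}$.

So the saving described in [12] is of order $q$ against every lift, unless one second-order cone takes up all but $o(q)$ of the dimensions. In that case most of it disappears. For example, for $K=\mathcal L^{10000}$ and $q=10000$, the QO1 adds $10002$ variables, while $278\le\Delta(K,q)\le347$.

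The general theory of cone lifts is due to Gouveia, Parrilo and Thomas [9], and [8] surveys the known obstructions. Dimension and chains of faces give bounds for $E(K,Q)$ that do not grow with $q$. The neighborliness arguments of Fawzi [7], Averkov [1] and Saunderson [13] bound the rank of the largest factor of $K'$. Li and Shu [11] bound the matrix order of semidefinite descriptions of a ball. For our question, the costs of $K$ and of $Q$ must be shown to add up, whatever the factors of $K'$ are. We know of no earlier bound of this kind, and (b) shows that additivity can fail.

The construction for (b) combines the converse interlacing theorem of Fan and Pall [5] with the familiar splitting of a norm into norms of blocks (cf. [2]). Enlarging matrices so that they can be diagonalized together has been used for cubature [4] and for quadratically constrained problems [14]. Here we enlarge a matrix in order to leave it with few distinct eigenvalues.

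Sec. 2 collects known facts. Sec. 3 states the main theorems, and Sec. 4 derives three conditions that every lift must satisfy. Sec. 5 treats several quadratic constraints. The main theorems are proved in the Appendix.

## 2. Preliminaries

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and write $e$ for the identity and $P(x)$ for the quadratic representation. An idempotent $c$ gives the Peirce decomposition

$$V=V(c,1)\oplus V(c,\tfrac12)\oplus V(c,0),\qquad x=x_1+x_{1/2}+x_0 .$$

The *support* of $x\in K$ is the sum of the spectral idempotents of its nonzero eigenvalues. For the next proposition, see [6, Chapters III–VI] and [10].

**Proposition 2.1.**

(i) *$V$ is a direct sum of simple ideals. A simple algebra is determined by its rank $k$ and its Peirce constant $d$, and has dimension $k+dk(k-1)/2$. We put $d=0$ if $k=1$. If $k=2$, its cone is $\mathcal L^{d+2}$. If $k=3$, then $d\in\{1,2,4,8\}$, and if $k\ge4$, then $d\in\{1,2,4\}$. Its automorphisms act transitively on Jordan frames, and its primitive idempotents form a connected analytic manifold.*

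(ii) *The faces of $K$ are the symmetric cones $K_c:=K\cap V(c,1)$. If $x\in K$ has support $c$, then $K_c$ is its minimal face and $K\cap x^\perp=K\cap V(c,0)$. For $x,y\in K$,*
$$\operatorname{rank}x\le\operatorname{rank}(x+y)\le\operatorname{rank}x+\operatorname{rank}y,$$
*with equality on the left exactly when $y$ lies in the minimal face of $x$.*

(iii) *If $x_1$ is invertible in $V(c,1)$, then $\operatorname{rank}x=\operatorname{rank}c$ exactly when $x_0=P(x_{1/2})x_1^{-1}$. Near a point of $K$ with support $c$, the elements of $K$ of the same rank form an analytic manifold, whose tangent space at that point is $V(c,1)\oplus V(c,\frac12)$.*

(iv) *For $h\in V(c,\frac12)$, the Frobenius transformation $\tau_h$ is an automorphism of $K$ depending polynomially on $h$. It satisfies $(\tau_hx)_1=x_1$ and $(\tau_hc)_{1/2}=h$.*

We also use standard facts from [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a semialgebraic analytic manifold is analytic on a dense open subset. Semialgebraic maps do not raise dimension, and injective ones preserve it, as does taking the closure.

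In a lift, $K'$ may be replaced by its smallest face containing $K'\cap L$. This raises neither dimension nor rank, so in all lower bounds we assume that $L$ meets $\operatorname{int}K'$. An affine function $f$ *supports $C$ at $p\in C$* if $f\ge0$ on $C$ and $f(p)=0$. Conic duality gives the factorization of [9] in the following form.

**Proposition 2.2.** *If $f$ supports $C=\pi(K'\cap L)$ at some point, then there is $w\in K'$ with $f(\pi(u))=\langle w,u\rangle$ for all $u\in L$.*

Two kinds of supporting functions of $E(K,Q)$ will occur. One is $(x,\alpha)\mapsto\langle v,x\rangle$ with $v\in K$. The other is the *tangent function* at $y\in K$,

$$f_y(x,\alpha):=\alpha-Q(x)+Q(x-y),$$

which is affine. By selection, every lift of $E(K,Q)$ has semialgebraic maps $u,w:K\to K'$ such that $u(x)\in L$, $\pi(u(x))=(x,Q(x))$, and $w(v)$ represents $\langle v,\cdot\rangle$ as in Proposition 2.2. Hence

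$$\langle w(v),u(x)\rangle=\langle v,x\rangle\qquad(v,x\in K). \tag{1}$$

In particular, $w$ is injective.

Our upper bounds rest on the following consequence of [5].

**Lemma 2.3.** *Let $S$ be a positive semidefinite $p\times p$ matrix of rank at most $\sigma$, and let $\delta\ge1$ be an integer. There are distinct numbers $\mu_1,\dots,\mu_k\in[0,\lambda_{\max}(S)]$, at most $\lceil\sigma/\delta\rceil$ of them nonzero, and matrices $B_1,\dots,B_k$ with at most $p+\delta$ rows in total, such that*

$$\|y\|^2=\sum_{j}\|B_jy\|^2,\qquad y^TSy=\sum_j\mu_j\|B_jy\|^2\qquad(y\in\Re^p).$$

*For $\sigma\ge1$ and $\delta=\lceil\sqrt{2\sigma}\,\rceil$, we have $\delta+2k\le\sqrt{8\sigma}+5$.*

*Proof.* We may take $S=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ in decreasing order. Put $\lambda_i=0$ for $i>p$, and $\beta_t=\lambda_{t\delta+1}$ for $t\ge0$. At most $\lceil\sigma/\delta\rceil$ of the $\beta_t$ are nonzero.

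Split $S$ into at most $\delta$ diagonal blocks according to the index modulo $\delta$. Since $\beta_t\ge\lambda_{t\delta+i}\ge\beta_{t+1}$ for $1\le i\le\delta$, the entries of a block of order $l$ interlace $\beta_0,\dots,\beta_l$. By the converse interlacing theorem, one row and column can be added to the block to give a real symmetric matrix with these eigenvalues.

Thus $S$ is a principal submatrix of a symmetric matrix of order at most $p+\delta$ with all eigenvalues among the $\beta_t$. Let the $\mu_j$ be its distinct eigenvalues. Let $B_jy$ be the component of $(y,0)$ in the eigenspace of $\mu_j$, in orthonormal coordinates. The last assertion follows from $k\le\sigma/\delta+2$. ∎

## 3. The Size of Linear Reformulations of the QO

The first theorem lists cases in which the worst-case count for the QO1 cannot be lowered by even one variable.

**Theorem 3.1.** *Let $q\ge1$. Then $\Delta(K,q)=q+2$ in each of the following cases.*

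(i) *$K=\Re^n_+$ and $q\le n$. Here $\operatorname{size}(E(K,Q))=n+q+2$ for every $Q$ of rank $q$.*

(ii) *$K$ is a product of half-lines and $\ell\ge1$ second-order cones of dimension at least three, and $q\le n-\nu-\ell+2$.*

(iii) *The simple ideals of $V$ have ranks $k_i\ge4$ and a common Peirce constant $d$, and*
$$q\le\sum_i\big(\rho_i+d\rho_i(\rho_i-1)/2\big),\qquad \rho_i:=\lfloor k_i/2\rfloor .$$

(iv) *$K$ is any symmetric cone and $q\le(n-\nu)/51$.*

For a large semidefinite cone, (iii) reaches $q\approx n/4$. We have not optimized the constant in (iv). The second theorem shows that the quantity $n-\nu$ cannot be replaced by $n$.

**Theorem 3.2.** *Let $\nu\ge3$ and $q\ge1$.*

(i) $\Delta(K,q)\le n-\nu+\sqrt{8q}+5q^{1/4}+15$.

(ii) $\Delta(K,q)\ge\sqrt{8\min\{q,\nu\}}-5$.

(iii) *Let $K=\mathcal L^n$, $q\le n-1$ and $Q(x)=\sum_{i=1}^q i\,\bar x_i^2$. Every lift of $E(K,Q)$ of dimension $N$ and rank $r'$ satisfies*
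$$N\ge n+\sqrt{8(q-1)}-3,\qquad (N-n+1)\,r'\ge q-1 .$$

The last inequality shows that the saving in dimension is paid for in rank. A lift of bounded rank still needs a number of new variables proportional to $q$. The homogeneous model of [12] raises both dimension and rank by only one.

Theorems 3.1 and 3.2 are proved in Appendices A and B. Together they give the order of $\Delta(K,q)$ in all cases.

**Corollary 3.3.** *For every symmetric cone $K$ and $1\le q\le n$,*
$$\tfrac1{102}\min\{q,\ n-\nu+\sqrt q\}\ \le\ \Delta(K,q)\ \le\ 23\min\{q,\ n-\nu+\sqrt q\}.$$

*Proof.* The upper bound follows from $\Delta\le q+2$ and Theorem 3.2(i), since the minimum is $q$ when $\nu=0$.

The cone $K$ has a half-line as a face, so $\Delta\ge3$ by Theorem 3.1(i) and Proposition 4.3 below. As $\Delta$ is nondecreasing in $q$, Theorem 3.1(iv) then gives $\Delta\ge\min\{q,(n-\nu)/51\}$. This settles the case $n-\nu\ge q/2$.

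Otherwise $\nu>q/2$, and Theorem 3.2(ii) gives $\Delta\ge\max\{3,2\sqrt q-5\}\ge\frac34\sqrt q$. Hence $n-\nu+\sqrt q\le53\Delta$. ∎

## 4. Necessary Conditions on the Cone $K'$

Let $V'_j$ be the simple ideals of $V'$, with ranks $r_j$ and Peirce constants $d_j$. A superscript $j$ denotes the component in $V'_j$. The first condition is the known chain-of-faces bound (cf. [8]), applied to our set.

**Proposition 4.1.** *If $Q\ne0$, every lift of $E(K,Q)$ has rank at least $r+2$.*

*Proof.* Choose a Jordan frame $c_1,\dots,c_r$ of $V$ and $y\in K$ with $Q(y)>0$. List the points
$$(0,0),\ \ (0,1),\ \ (c_1,Q(c_1)),\ \dots,\ (c_r,Q(c_r))$$
and the supporting functions
$$f_y,\ \ \alpha,\ \ \langle c_1,x\rangle,\ \dots,\ \langle c_r,x\rangle .$$
The $t$-th function is positive at the $t$-th point and zero at the earlier ones. Let $u_t\in K'\cap L$ be a preimage of the $t$-th point. By Proposition 2.2, $u_t$ is outside the minimal face of $u_1+\dots+u_{t-1}$. So the rank of these partial sums increases at each of the $r+2$ steps. ∎

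The second condition places the curvature of $C$ in one Peirce space. Let $M\subseteq C$ be a manifold, and let $f$ support $C$ at $p\in M$. For a smooth curve $\gamma$ in $M$ with $\gamma(0)=p$ and $\gamma'(0)=\xi$, put
$$H_f(\xi):=\lim_{t\to0}f(\gamma(t))/t^2 .$$
This is a positive semidefinite quadratic form on the tangent space $T_pM$.

**Proposition 4.2.** *Let $C=\pi(K'\cap L)$, and let $M\subseteq C$ be a nonempty semialgebraic analytic manifold. There are $p\in M$, an idempotent $c\in V'$ and a linear map $J:T_pM\to V'(c,\frac12)$ with the following property. For every $f$ supporting $C$ at $p$, there is $w\in K'\cap V'(c,0)$ such that*
$$H_f(\xi)=\langle w,(J\xi)^2\rangle\qquad(\xi\in T_pM). \tag{2}$$

*Proof.* Select a semialgebraic map $u:M\to K'\cap L$ with $\pi\circ u=\mathrm{id}$. Choose $p$ near which $u$ is analytic and of constant rank, and let $c$ be the support of $u(p)$. Let $e'$ be the identity of $V'$, and put
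$$g:=P\big(u(p)^{-1/2}+e'-c\big),$$
with the inverse taken in $V'(c,1)$. This self-adjoint automorphism of $K'$ sends $u(p)$ to $c$ and fixes $V'(c,0)$ pointwise. Define $J\xi:=(g\,Du(p)\xi)_{1/2}$.

Given $f$, take $w$ from Proposition 2.2. Since $\langle w,u(p)\rangle=0$, we have $w\in V'(c,0)$. The curve $y(t)=g\,u(\gamma(t))$ has constant rank, and $y(0)=c$. Proposition 2.1(iii) therefore gives
$$f(\gamma(t))=\langle w,y_0(t)\rangle=\langle w,P(y_{1/2}(t))\,y_1(t)^{-1}\rangle=t^2\langle w,P(J\xi)c\rangle+o(t^2).$$
Finally, $P(h)c=h^2-h^2\circ c$ for $h\in V'(c,\frac12)$, and $w\circ c=0$. This proves (2). ∎

Whenever we use this proposition, we put $a_j:=\operatorname{rank}c^j$ and $b_j:=r_j-a_j$. Then $\dim V'(c,\frac12)=\sum_jd_ja_jb_j$. The form (2) is a sum of positive semidefinite forms $H_f^j(\xi):=\langle w^j,(J\xi)^2\rangle$, and

$$\operatorname{rank}H^j_f\le d_ja_j\operatorname{rank}w^j. \tag{3}$$

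To see this, write $\langle w^j,h^2\rangle=\langle w^j\circ h,h\rangle$ and use a Jordan frame that diagonalizes both $c^j$ and $w^j$.

For $C=E(K,Q)$, we always take $M$ to be the graph of $Q$ over a manifold in $K$, and we identify the two. The tangent function at a point of $M$ then has $H_f=Q|_{T_pM}$.

The third condition is that passing to a suitable face of $K$ removes at least as many dimensions from $K'$ as from $K$.

**Proposition 4.3.** *For every nonzero face $K_c$ of $K$, we have $\Delta(K_c,q)\le\Delta(K,q)$.*

*Proof.* Let $Q_c$ be a positive semidefinite form on $V(c,1)$ of rank at most $q$, and put $Q(x):=Q_c(x_1)$. Take a lift of $E(K,Q)$ of dimension $N$, and put $D:=n-\dim K_c$.

Consider the vectors $v=(\tau_h^{-1})^*v_0$, where $h\in V(c,\frac12)$ and $v_0\in K$ has support $e-c$. They lie in $K$ and satisfy $K\cap v^\perp=\tau_hK_c$. The only element of this face with $V(c,1)$-component $c$ is $\tau_hc$. Hence $v$ determines $h$, and then $v_0$. These vectors therefore form a semialgebraic set of dimension $D$, and so do their images under the injective map $w$ of (1).

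The cone $K'$ is a finite union of manifolds of constant rank. So for some such $v$, the manifold through $w(v)$ has dimension at least $D$ at that point. By Proposition 2.1(ii) and (iii), the face $K'':=K'\cap w(v)^\perp$ has dimension at most $N-D$. Moreover,
$$\pi(K''\cap L)=\{(x,\alpha)\in E(K,Q):\langle v,x\rangle=0\}=\{(\tau_hy,\alpha):(y,\alpha)\in E(K_c,Q_c)\}.$$
Thus $\operatorname{size}(E(K_c,Q_c))-\dim K_c\le N-n$. ∎

## 5. Problems with Several Convex Quadratic Constraints

The general convex problem of [12, Sec. 5] includes problems with several quadratic constraints. For $s$ ellipsoids in $\Re^m$, the usual lift has one second-order cone per constraint and dimension $s(m+1)$. When $s$ is even and small compared with $m$, half of this is asymptotically enough, and no symmetric cone does better in the worst case.

**Theorem 5.1.**

(i) *Every nonempty intersection $C$ of $s$ ellipsoids in $\Re^m$ satisfies $\operatorname{size}(C)\le\lceil s/2\rceil\,(m+\sqrt{8m}+7)$.*

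(ii) *If $s\le m/2$, some such intersection satisfies $\operatorname{size}(C)\ge s(m-s+1)/2$.*

*Proof.* (i) It suffices to treat two constraints $z^TQ_iz\le l_i(z)$, with $Q_i\succ0$ and $l_i$ affine. Change coordinates so that $Q_1+Q_2=I$. Apply Lemma 2.3 to $S=Q_1$ with $\sigma=m$ and $\delta=\lceil\sqrt{2m}\,\rceil$. Since $0\le\mu_j\le1$, the two constraints hold exactly when some $t\in\Re^k$ satisfies
$$\|B_jz\|^2\le t_j\ \ (1\le j\le k),\qquad \sum_j\mu_jt_j\le l_1(z),\qquad\sum_j(1-\mu_j)t_j\le l_2(z).$$
These cones have total dimension at most $m+\delta+2k+2\le m+\sqrt{8m}+7$.

(ii) Put $t:=m-s\ge s$, and let $N$ be the largest integer below $s(t+1)/2$. Let $Z$ be the set of all $s$-tuples of forms
$$\xi\mapsto\langle w_i,(J\xi)^2\rangle\qquad(i=1,\dots,s)$$
on $\Re^t$, where $\dim V'\le N$, $w_i\in V'(c,0)$, and $J:\Re^t\to V'(c,\frac12)$ is linear. There are finitely many pairs $(V',c)$ up to isomorphism. For each pair, the number of parameters is
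$$t\dim V'(c,\tfrac12)+s\dim V'(c,0)\le tN<st(t+1)/2 .$$
The right side is the dimension of the space of all $s$-tuples of forms. Hence some tuple $(S_1,\dots,S_s)$ of positive definite forms lies outside the closure of $Z$.

Put $Q_i:=I_s\oplus S_i$ and $C:=\{z: z^TQ_iz\le z_i,\ i=1,\dots,s\}$. Near $0$, the points where all constraints are active form a manifold $M$ with $T_0M=\{0\}\times\Re^t$. For $p\in M$, the affine function
$$f_i(z):=z_i-z^TQ_iz+(z-p)^TQ_i(z-p)$$
supports $C$ at $p$, and $H_{f_i}$ is the restriction of $Q_i$ to $T_pM$.

Parametrize $T_pM$ by its last $t$ coordinates. If $M$ is small enough, then $(H_{f_1},\dots,H_{f_s})\notin Z$ for every $p\in M$. By Proposition 4.2, $C$ has no lift of dimension at most $N$. ∎

Table 1 compares the three ways of treating the QO. The lower bounds concern exact lifts, and say nothing about approximate reformulations. For semidefinite cones with $q$ beyond the range of Theorem 3.1(iii), we have determined $\Delta(K,q)$ only up to a constant factor.

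*Table 1.* Worst-case increase in the dimension of the cone ($1\le q\le n$)

| Cone $K$ | Homogeneous model [12] | QO1 | Best lift |
|---|---|---|---|
| $\Re^n_+$ | $1$ | $q+2$ | $q+2$ |
| $\mathcal L^n$ | $1$ | $q+2$ | $\sqrt{8q}+O(q^{1/4})$ |
| $\mathcal L^{\nu}\times\mathcal L^{\nu}$, $q\le\nu$ | $1$ | $q+2$ | $q+2$ |
| Real semidefinite of order $2\rho\ge4$, $q\le\rho(\rho+1)/2$ | $1$ | $q+2$ | $q+2$ |
| Arbitrary | $1$ | $q+2$ | $\Theta(\min\{q,\ n-\nu+\sqrt q\})$ |

## Appendix

### A. Proof of Theorem 3.1

In (i)–(iii), we choose $Q$ of rank $q$ and show that every lift of $E(K,Q)$ has dimension $N\ge n+q+2$.

**(i)** Let $Q$ be any form of rank $q$. Apply Proposition 4.2 to $M=\operatorname{int}K$ and the tangent function. This gives
$$q\le\dim V'(c,\tfrac12)\le N-\operatorname{rank}V'.$$
Since $\operatorname{rank}V'\ge n+2$ by Proposition 4.1, the bound follows.

**(ii)** Let $n_1,\dots,n_\ell$ be the dimensions of the second-order factors. Consider the manifold of points that are positive in each half-line and are nonzero boundary points of each second-order factor. Its tangent spaces $T$ have dimension $n-\ell$.

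At a nonzero boundary point $(\|\bar y\|,\bar y)$ of a second-order cone, the supporting function $x_0-\bar y^T\bar x/\|\bar y\|$ has the form

$$R(\xi)=\frac{\|\bar\xi_\perp\|^2}{2\|\bar y\|}, \tag{4}$$

where $\bar\xi_\perp$ is the part of $\bar\xi$ orthogonal to $\bar y$. We thus obtain forms $R_1,\dots,R_\ell$ on $T$ with
$$\operatorname{rank}R_i=n_i-2,\qquad \operatorname{rank}\sum_iR_i=\sum_i(n_i-2)=n-r.$$

By the *range* of a form we mean the annihilator of its kernel. Fix a point of the manifold. Since $q+\nu-2\le\dim T$, a sum $Q$ of $q$ squares of generic linear functions has two properties there: $Q|_T$ has rank $q$, and its range meets the range of each $R_i$ only in $0$. Both properties persist on a small neighborhood $M$ in the manifold.

Apply Proposition 4.2 to $M$. Let $w_0$ and $w_1,\dots,w_\ell$ represent $Q|_T$ and $R_1,\dots,R_\ell$, and let $Q^j$ and $R_i^j$ be the components of these forms. We claim that

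$$\operatorname{rank}Q^j+\operatorname{rank}\sum_iR^j_i\le d_jr_j(r_j-1)/2\qquad\text{for every }j. \tag{5}$$

Suppose first that $\operatorname{rank}w_0^j=b_j$. Then a multiple of $w_0^j$ dominates each $w_i^j$ in the cone order. So the range of $R_i^j$ lies in the range of $Q|_T$ as well as in that of $R_i$, which forces $R_i^j=0$. By (3), the left side of (5) is at most $d_ja_jb_j$, and (5) holds.

Suppose next that $\operatorname{rank}w_0^j\le b_j-1$. By (3), the left side is at most $d_ja_j(2b_j-1)$. Now (5) follows from
$$r_j(r_j-1)-2a_j(2b_j-1)=(a_j-b_j)(a_j-b_j+1)\ge0 .$$

Summing (5) over $j$ gives $q+n-r\le N-\operatorname{rank}V'$. Proposition 4.1 completes the proof.

**(iii)** By Proposition 4.3, we may assume that $k_i=2\rho_i$ for each simple ideal $V_i$ of $V$. Fix an idempotent $c_0$ of rank $\rho_i$ in each $V_i$. The hypothesis says that $q\le\dim V(c_0,1)$. Choose $Q$ of rank $q$ whose restriction to $V(c_0,1)$ also has rank $q$.

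*Step 1: the curvature.* Let $M$ be a small neighborhood of $c_0$ among the elements of $K$ of the same rank. For $x\in M$ with support $c_x$, the form $Q$ still has rank $q$ on $V(c_x,1)$. By Proposition 2.1(iii), the supporting function $\langle e-c_x,\cdot\rangle$ has the form
$$\xi\mapsto\langle e-c_x,P(\xi_{1/2})x^{-1}\rangle=\langle x^{-1}\circ\xi_{1/2},\xi_{1/2}\rangle,$$
whose kernel in $T_xM$ is $V(c_x,1)$. Adding the tangent function gives a form of rank $q+\sum_id\rho_i^2$. Proposition 4.2 therefore yields an idempotent $c\in V'$ with
$$\dim V'(c,\tfrac12)\ge q+\sum_id\rho_i^2 .$$

Put $\varphi_d(k):=k+dk(k-2)/4$, so that $n=\sum_i(d\rho_i^2+\varphi_d(k_i))$. Since $a_j^2+b_j^2\ge r_j^2/2$, we also have
$$N-\dim V'(c,\tfrac12)\ge\sum_j\varphi_{d_j}(r_j).$$
The left side and the numbers $\varphi_d(k_i)$ are integers. It is therefore enough to prove

$$\sum_j\varphi_{d_j}(r_j)>\sum_i\varphi_d(k_i)+1. \tag{6}$$

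*Step 2: essential ideals.* This step adapts the idea of [1, 13], with analyticity in place of Ramsey's theorem, and adds a dimension count.

Let $\Pi_i$ be the manifold of primitive idempotents of $V_i$. Choose a nonempty connected open set $U_i\subseteq\Pi_i$ on which the map $w$ of (1) is analytic. Consider tuples $(v_{it})\in\prod_iU_i^{k_i}$.

For each $j$ and each set $S$ of indices, the rank of $\sum_{(i,t)\in S}w^j(v_{it})$ is maximal on a dense open set of tuples. Indeed, the coefficients of its characteristic polynomial are analytic. Call a tuple *generic* if all these ranks are maximal.

Say that $j$ is *essential for $i$* if, for a generic tuple, deleting one term $w^j(v_{it})$ lowers the rank of the sum over all indices. By symmetry, this does not depend on $t$. Such a term is outside the minimal face of the sum of all the others. Adding these terms one at a time shows that

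$$r_j\ge\sum_{i:\ j\text{ essential for }i}k_i. \tag{7}$$

Let $I$ be a set of indices $i$, and let $\mathcal J(I)$ be the set of those $j$ that are essential for some $i\in I$. We claim that

$$\sum_{j\in\mathcal J(I)}\dim V'_j\ge\sum_{i\in I}\dim V_i. \tag{8}$$

Fix $i$ and put $y=v_{i1}+\dots+v_{i,k_i-1}$, which has rank at most $k_i-1$. Let $y^\#$ be its adjugate in $V_i$, that is, the polynomial extension of $\det(y)y^{-1}$. This is an analytic map on the connected manifold $\Pi_i^{k_i-1}$, and its values include all primitive idempotents. Hence it is nonzero on a dense open set, and its values on any nonempty open set span $V_i$. When nonzero, $y^\#$ is a multiple of the primitive idempotent $x\in V_i$ orthogonal to $y$.

Take an open product set of generic tuples on which $y^\#\neq0$. On it, $x$ and $v:=v_{ik_i}$ vary independently over sets $X_i$ and $Y_i$. We have just seen that $X_i$ spans $V_i$. So does $Y_i$, being open in $\Pi_i$.

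The element $x$ is orthogonal to every member of the tuple except possibly $v$. By (1), $u^j(x)$ is orthogonal to the images under $w^j$ of all those members. If $j$ is not essential for $i$, then $w^j(v)$ lies in the minimal face of the sum of these images, and so $\langle w^j(v),u^j(x)\rangle=0$.

For $x\in X_i$ and $v\in Y_{i'}$ with $i'\ne i$, every component of (1) vanishes. Consequently,
$$\langle v,x\rangle=\sum_{j\in\mathcal J(I)}\langle w^j(v),u^j(x)\rangle\qquad\Big(x\in\bigcup_{i\in I}X_i,\ \ v\in\bigcup_{i\in I}Y_i\Big).$$
The matrix with these entries has rank $\sum_{i\in I}\dim V_i$. This proves (8).

*Step 3: proof of (6).* Let $I'$ be the set of those $i$ that have an essential $j$ with $d_j\ge d$, and assign each $i\in I'$ to one such $j$. The function $k(k-2)$ is increasing and superadditive for $k\ge1$. By (7), each $j$ used in the assignment satisfies

$$r_j\ge\sum k_i,\qquad d_jr_j(r_j-2)\ge\sum dk_i(k_i-2), \tag{9}$$

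where the sums run over the $i$ assigned to $j$. For every $j$, we have $d_jr_j(r_j-2)\ge0$. If $I'$ contains every $i$, then (6) follows from (9) and Proposition 4.1.

Otherwise, let $I''$ be the complement of $I'$, and put $\mathcal J:=\mathcal J(I'')$. This set is nonempty by (8). Each $j\in\mathcal J$ has $r_j\ge4$ and $d_j<d$. Hence $d_j\in\{1,2\}$ and $d\in\{2,4\}$, and no $j\in\mathcal J$ was used in the assignment.

By (9), the assigned ideals contribute at least $\sum_{i\in I'}\varphi_d(k_i)$ to the left side of (6). For a simple algebra, $\varphi_d(k)$ equals half the dimension plus $k(2-d)/4$. Thus (8) gives
$$\sum_{j\in\mathcal J}\varphi_{d_j}(r_j)-\sum_{i\in I''}\varphi_d(k_i)\ \ge\ \sum_{j\in\mathcal J}\frac{r_j(2-d_j)}4+\sum_{i\in I''}\frac{k_i(d-2)}4 .$$

Both sums on the right are nonnegative. If $d=4$, the second is at least $2$. If $d=2$, then all these $d_j$ equal $1$, and the ideals in $\mathcal J$ have total dimension at least $16$ by (8). Their total rank is then at least $6$, so the first sum is at least $3/2$. In either case (6) holds.

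**(iv)** Let $D_0$ be the total dimension of the simple ideals of rank at most three. For $d=1,2,4$, let $D_d$ be the total dimension of those with rank at least four and Peirce constant $d$. Since
$$(D_0-\nu)+D_1+D_2+D_4=n-\nu\ge51q,$$
either $D_0-\nu\ge27q$, or $D_d\ge8q$ for some $d\in\{1,2,4\}$.

In the first case, take the face made of all factors of rank at most two and one extreme ray from each factor of rank three. A factor of rank three has dimension at most $27$. Each half-line of this face contributes $1$ to the range of $q$ in (i) or (ii). Each second-order factor of dimension $p$, other than one largest factor, contributes $p-1$. So this range is at least $(D_0-\nu)/27\ge q$.

In the second case, take the face made of the factors counted in $D_d$. For $\rho\ge2$ and $d\le4$,
$$8\big(\rho+d\rho(\rho-1)/2\big)-\big(2\rho+1+d\rho(2\rho+1)\big)=6\rho-1+d\rho(2\rho-5)\ge0 .$$
Hence the range of $q$ in (iii) is at least $D_d/8\ge q$.

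In both cases, Proposition 4.3 transfers the bound from the face to $K$. ∎

### B. Proof of Theorem 3.2

**(i)** Write $K=\tilde K\times\mathcal L^\nu$ and $x=(\tilde x,x_0,\bar x)$. Write $Q(x)=\|G_1(\tilde x,x_0)+G_2\bar x\|^2$, where $G_1$ and $G_2$ map into $\Re^q$. Projecting onto the range of $G_1$ and onto its orthogonal complement gives
$$Q(x)=\|Gx\|^2+\bar x^TS\bar x,$$
where $G$ has at most $n-\nu+1$ rows, $S\succeq0$ and $\operatorname{rank}S\le q$.

Apply Lemma 2.3 to $S$ with $\sigma=q$ and $\delta=\lceil\sqrt{2q}\,\rceil$. This gives $\mu_j$ and $B_j$ for $1\le j\le k$. The matrix $\operatorname{diag}(\mu_1,\dots,\mu_k)$ has rank at most $\sigma':=\lceil q/\delta\rceil\le2\sqrt q$. Apply the lemma to it with $\delta'=\lceil\sqrt{3\sigma'}\,\rceil$. This gives $\mu'_l$ and $B'_l$ for $1\le l\le k'$, where $k'\le\sigma'/\delta'+2$.

We claim that $(x,\alpha)\in E(K,Q)$ exactly when $\tilde x\in\tilde K$ and some $s\in\Re^k$ and $s'\in\Re^{k'}$ satisfy
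$$\|B_j\bar x\|\le s_j,\qquad \|B'_ls\|\le s'_l,\qquad \|s'\|\le x_0,\qquad \sum_l\mu'_l(s'_l)^2+\|Gx\|^2\le\alpha$$
for all $j$ and $l$. Indeed, the first two groups of inequalities imply
$$\|\bar x\|\le\|s\|\le\|s'\|,\qquad \bar x^TS\bar x\le\sum_j\mu_js_j^2\le\sum_l\mu'_l(s'_l)^2,$$
with equality throughout when $s_j=\|B_j\bar x\|$ and $s'_l=\|B'_ls\|$.

The cones in this description, including $\tilde K$, have total dimension at most
$$(n-\nu)+(\nu-1+\delta+k)+(k+\delta'+k')+(k'+1)+(k'+n-\nu+3).$$
This equals $n+(n-\nu)+3+(\delta+2k)+(\delta'+3k')$. The assertion follows from
$$\delta+2k\le\sqrt{8q}+5,\qquad \delta'+3k'\le2\sqrt{3\sigma'}+7\le5q^{1/4}+7 .$$

**(iii)** Let $M$ consist of the boundary points of $\mathcal L^n$ with all $\bar x_i\ne0$, and let $x\in M$ be the point given by Proposition 4.2. We restrict all forms to
$$W:=\{(0,\bar\xi):\bar\xi\perp\bar x\}\subseteq T_xM,\qquad\dim W=n-2 .$$
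On $W$, the form $R$ of (4) is a positive multiple of $\|\bar\xi\|^2$.

Put $\lambda_i=i$ for $i\le q$ and $\lambda_i=0$ otherwise. The function $\sum_i\bar x_i^2/(\lambda_i-\theta)$ has a zero $\theta$ in each of the intervals $(1,2),\dots,(q-1,q)$. Each such zero is an eigenvalue of $Q|_W$ relative to $\|\bar\xi\|^2$, with eigenvector $(\bar x_i/(\lambda_i-\theta))_i$. Hence $Q|_W$ has at least $q-1$ distinct eigenvalues relative to $R$, and so also relative to $Q+R$.

Let $w_0$ and $w_1$ represent $Q$ and $R$ as in (2). Only the ideals with $a_jb_j>0$ contribute to these forms. Let $k$ be the sum of $b_j$ over those ideals. Then $1\le k\le r'$.

In each such ideal, put $y=w_0^j+w_1^j$ and work in the subalgebra determined by the support of $y$. Take a spectral decomposition $P(y^{-1/2})w_0^j=\sum_t\theta_tc_t$, and set $y_t:=P(y^{1/2})c_t$. This gives at most $b_j$ elements $y_t\in K'\cap V'(c,0)$ of rank one, with
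$$w_0^j+w_1^j=\sum_ty_t,\qquad w_0^j=\sum_t\theta_ty_t .$$
As in (3), we can write $\langle y_t,(J\xi)^2\rangle=\|B_t\xi\|^2$, where $B_t$ has $d_ja_j$ rows. Collecting all these ideals, we obtain on $W$
$$Q(\xi)+R(\xi)=\sum_t\|B_t\xi\|^2,\qquad Q(\xi)=\sum_t\theta_t\|B_t\xi\|^2,$$
with at most $k$ terms and at most $h:=\dim V'(c,\frac12)$ rows in total.

Thus $Q|_W$, relative to $Q+R$, is a compression of a symmetric matrix with at most $k$ distinct eigenvalues. The codimension is at most $\delta:=h-(n-2)\ge0$. By Cauchy's interlacing theorem, at most $\delta$ eigenvalues of the compression lie strictly between two consecutive distinct eigenvalues of that matrix. None lies beyond its extreme eigenvalues. Therefore

$$q-1\le k+(k-1)\delta\le k(\delta+1). \tag{10}$$

Each ideal with $a_jb_j>0$ contributes at least $1+b_j(b_j+1)/2\ge2b_j$ dimensions to $V'(c,1)\oplus V'(c,0)$. Hence
$$N\ge h+2k=n-3+(\delta+1)+2k .$$
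By (10) and the arithmetic–geometric mean inequality, $N\ge n-3+\sqrt{8(q-1)}$. Since $k\ge1$, the same display gives $\delta+1\le N-n+1$. With (10) and $k\le r'$, this yields $(N-n+1)r'\ge q-1$.

**(ii)** Put $q':=\min\{q,\nu\}$. The bound is negative, and hence trivial, if $q'\le3$. For $q'\ge4$, apply (iii) to the face $\mathcal L^\nu$ with rank $q'-1$. Proposition 4.3 then gives
$$\Delta(K,q)\ge\sqrt{8(q'-2)}-3\ge\sqrt{8q'}-5 .$$
∎
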